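\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[mathscr]{eucal}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathscr{K}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sZ}{\mathcal{Z}}

\begin{document}
\title{A Short Proof that Robust Dynamic Safety Margins are Robust Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
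This paper gives a short, self-contained proof of a theorem of Freire, Jafarpour, and Nicotra: a robust dynamic safety margin is a robust control barrier function on the joint space of states and references. As in their setting, the dynamics and the prestabilizing controller are continuous, the disturbance set is compact, and the margin is continuously differentiable with a compact superlevel set. Earlier proofs form a worst-case value function, which can be discontinuous, and then look for a class $\cK$ function above it. We instead define the inverse of the class $\cK$ function by one min--max formula, which is continuous by inspection. No set-valued map, maximum theorem, or majorization lemma is needed.
\end{abstract}

\section{Introduction}
A robust dynamic safety margin (RDSM) satisfies a derivative condition on the boundary of its superlevel set. A robust control barrier function (RCBF) satisfies an inequality $\dot h \geq -\alpha(h)$ throughout that set, with $\alpha$ of class $\cK$. Freire, Jafarpour, and Nicotra \cite[Theorem~4]{source} showed that the first property implies the second once the reference is treated as a state. The prestabilizing controller supplies the input, so the work lies in finding $\alpha$. This paper shows that it is easier to find $\alpha^{-1}$.

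\subsection{Related Literature}
Dynamic safety margins come from the explicit reference governor \cite{nicotra2018}, and barrier conditions against worst-case disturbances were studied in \cite{jankovic2018}. The known proof of the theorem descends from the converse result of Ames, Xu, Grizzle, and Tabuada \cite[Proposition~3]{ames2017}. They take the largest rate of decrease of $h$ on $\{0\leq h\leq s\}$, observe that this function of $s$ is nondecreasing and nonpositive at zero, and assert without further argument that it has a class $\cK$ majorant. Freire and Nicotra \cite[Theorems~3 and~4]{freire2026} adapt this to margins without disturbances. They supply the required continuity at zero through Berge's maximum theorem \cite{berge1963}. The robust version \cite{source} uses Berge's theorem to get upper semicontinuity, and then obtains the majorant from a lemma of Albertini and Sontag \cite{albertini1999}. Related converse results give locally Lipschitz comparison functions under more regularity \cite{konda2021} and treat unbounded sets \cite{mestres2024}.

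The devices used below are classical. Obtaining a Lipschitz function as an infimum of uniformly Lipschitz functions is the idea behind McShane's extension formula \cite{mcshane1934}. Bounding a function $\delta(\varepsilon)$ from below and then inverting is a familiar way to turn an $\varepsilon$--$\delta$ statement into a class $\cK$ estimate, and the factor $r/(1+r)$ is a standard way to gain strict monotonicity. See \cite{kellett2014,rawlings2015} for such manipulations of comparison functions. The choice of input is the one made in \cite{freire2026,source}. What we add is formula \eqref{eq:mu}, which is built directly from the margin and its derivative, so that no value function has to be analyzed or repaired. We know of no earlier use of it for barrier functions.

\subsection{Contributions}
\begin{itemize}
\item We prove \cite[Theorem~4]{source} with no added hypothesis and with a formula for $\alpha^{-1}$. The proof uses three facts from elementary analysis: a continuous function on a compact set attains its minimum, a derivative vanishes at an interior minimum, and a continuous increasing bijection of $[0,\infty)$ has a continuous inverse.
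\item We show that, once the feedback is fixed, the same formula decides whether a class $\cK$ function exists and whether it can be linear. It also gives the converse theorem of \cite{source} for a compact set with a continuous safe feedback, including its version for compact families of constraints.
\end{itemize}
The Lyapunov and trajectory constructions in \cite{source} are ways to meet the hypothesis of the theorem, and we do not revisit them.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:rdsm} contains the theorem and its entire proof. Section~\ref{sec:ext} gives the two extensions, Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} summarizes.

\emph{Notation:} Class $\cK$ consists of the continuous, strictly increasing functions $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. Its unbounded members form the class $\cK_\infty$, which is closed under inversion. We write $D$ for the derivative, and $D_1$, $D_2$ for the derivatives in the first and second arguments. Vector inequalities are componentwise.

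\section{Preliminaries}\label{sec:prelim}
The plant is
\begin{equation}\label{eq:sys}
\dot{\bm{x}} = F(\bm{x},\bm{u},\bm{d}) \triangleq f(\bm{x})+g(\bm{x})\bm{u}+p(\bm{x})\bm{d},
\end{equation}
with state $\bm{x}\in\R^n$, input $\bm{u}\in\sU\subset\R^m$, and disturbance $\bm{d}\in\sW\subset\R^{n_d}$. The admissible states form a set $\sX\subset\R^n$.

\begin{assumption}\label{ass:plant}
The maps $f$, $g$, $p$ are continuous, and $\sW$ is nonempty and compact.
\end{assumption}

\begin{definition}[{\cite[Definition~2]{source}}]\label{def:rcbf}
Let $h=(h_1,\ldots,h_q)$ be continuously differentiable on an open subset of the state space, and put $\sC=\{h\geq0\}$. We call $h$ an \emph{RCBF} if some $\alpha\in\cK$ has the following property. Each $\bm{x}\in\sC$ admits an input $\bm{u}\in\sU$ with
\begin{equation}\label{eq:rcbf}
Dh_i(\bm{x})F(\bm{x},\bm{u},\bm{d})+\alpha\big(h_i(\bm{x})\big)\geq0
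\end{equation}
for all $\bm{d}\in\sW$ and all $i\in\{1,\ldots,q\}$.
\end{definition}

\section{Robust Dynamic Safety Margins}\label{sec:rdsm}
Fix a controller $\pi:\R^n\times\R^\ell\to\R^m$ that depends on a reference $\bm{v}\in\R^\ell$, a set of admissible references $\sV\subset\R^\ell$, and a domain $\tilde{\sD}\subset\R^n\times\R^\ell$. The admissible pairs are
\begin{equation*}
\tilde{\sX}=\{(\bm{x},\bm{v})\in\sX\times\sV \mid \pi(\bm{x},\bm{v})\in\sU\}.
\end{equation*}

\begin{assumption}\label{ass:pi}
The controller $\pi$ is continuous and $\tilde{\sD}$ is open.
\end{assumption}

In \cite{source}, $\pi$ makes a family of equilibria input-to-state stable, $\tilde{\sD}$ collects their regions of attraction, and $\sV$ indexes the admissible ones. Moreover, $\sX$ is closed, $\sU$ is compact and convex, and $\sW$ is convex and contains the origin. Assumptions~\ref{ass:plant} and~\ref{ass:pi} hold in that setting, and they are all that we use.

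\begin{definition}[{\cite[Definition~3]{source}}]\label{def:rdsm}
A continuously differentiable map $\Delta:\tilde{\sD}\to\R^q$ is an \emph{RDSM} if the set $\tilde{\sC}=\{(\bm{x},\bm{v})\in\tilde{\sD}\mid\Delta(\bm{x},\bm{v})\geq0\}$ is a compact subset of $\tilde{\sX}$, and
\begin{equation}\label{eq:boundary}
D_1\Delta_i(\bm{x},\bm{v})\,F\big(\bm{x},\pi(\bm{x},\bm{v}),\bm{d}\big)\geq0
\end{equation}
whenever $(\bm{x},\bm{v})\in\partial\tilde{\sC}$, $\Delta_i(\bm{x},\bm{v})=0$, and $\bm{d}\in\sW$.
\end{definition}

\subsection{RDSMs are RCBFs}
Treating the reference as a state gives the augmented system
\begin{equation}\label{eq:aug}
\dot{\bm{x}}=F(\bm{x},\bm{u},\bm{d}),\qquad \dot{\bm{v}}=\bm{w},
\end{equation}
with input $(\bm{u},\bm{w})\in\sU\times\R^\ell$. The derivative of $\Delta_i$ along \eqref{eq:aug} is
\begin{equation*}
\dot\Delta_i=D_1\Delta_i(\bm{x},\bm{v})F(\bm{x},\bm{u},\bm{d})+D_2\Delta_i(\bm{x},\bm{v})\bm{w}.
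\end{equation*}

\begin{theorem}[\textbf{RDSMs are RCBFs} \cite{source}]\label{thm:main}
Under Assumptions~\ref{ass:plant} and~\ref{ass:pi}, every RDSM $\Delta$ is an RCBF for \eqref{eq:aug}. More precisely, there is $\alpha\in\cK_\infty$ such that, at each $(\bm{x},\bm{v})\in\tilde{\sC}$, the input $(\bm{u},\bm{w})=(\pi(\bm{x},\bm{v}),0)$ lies in $\sU\times\R^\ell$ and satisfies
\begin{equation}\label{eq:goal}
\dot\Delta_i+\alpha(\Delta_i)\geq0,\qquad \forall\bm{d}\in\sW,\ i=1,\ldots,q.
\end{equation}
\end{theorem}

\begin{proof}
The input is feasible because $\tilde{\sC}\subset\tilde{\sX}$. We may assume that $\tilde{\sC}$ is nonempty. For $z=(\bm{x},\bm{v},\bm{d},i)$ in the compact set $\sZ=\tilde{\sC}\times\sW\times\{1,\ldots,q\}$, let $a(z)=\Delta_i(\bm{x},\bm{v})\geq0$, and let $b(z)$ be the left side of \eqref{eq:boundary}, which equals $\dot\Delta_i$ for this input. Both functions are continuous, and
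\begin{equation}\label{eq:sign}
a(z)=0\ \Longrightarrow\ b(z)\geq0.
\end{equation}
Indeed, on $\partial\tilde{\sC}$ this is \eqref{eq:boundary}. In the interior of $\tilde{\sC}$, a zero of $\Delta_i$ is a local minimum, so $b(z)=0$.

For $r\geq0$, define
\begin{equation}\label{eq:mu}
\mu(r)=\min_{z\in\sZ}\,\max\{a(z),\,b(z)+r\}.
\end{equation}
Each maximum is nondecreasing and $1$-Lipschitz in $r$, hence so is $\mu$. For $r>0$, each maximum is positive by \eqref{eq:sign}, and the minimum is attained, so $\mu(r)>0$. Also, $\mu(r)\geq r+\min_{\sZ}b$, so $\mu$ is unbounded. Since $r/(1+r)$ increases strictly from $0$ to $1$, the function
\begin{equation}\label{eq:beta}
\beta(r)=\frac{r}{1+r}\,\mu(r)
\end{equation}
belongs to $\cK_\infty$. Take $\alpha=\beta^{-1}$.

If $b(z)\geq0$, then \eqref{eq:goal} is clear. If $b(z)<0$, using this $z$ in \eqref{eq:mu} with $r=-b(z)$ gives
\begin{equation}\label{eq:key}
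\beta\big({-b(z)}\big)\leq\mu\big({-b(z)}\big)\leq\max\{a(z),0\}=a(z).
\end{equation}
Applying $\alpha$ yields $-b(z)\leq\alpha(a(z))$, which is \eqref{eq:goal}.
\end{proof}

The safety filter of \cite{source} minimizes a quadratic cost over the inputs in $\sU\times\R^\ell$ that satisfy \eqref{eq:goal}. With this $\alpha$, it is therefore feasible at every point of $\tilde{\sC}$.

\begin{remark}
The proof can be drawn in the plane. The pairs $(a(z),b(z))$ form a compact set that misses the open negative vertical half-axis. The number $\mu(r)$ is the distance, in the maximum norm, from this set to the ray $\{0\}\times(-\infty,-r]$. Inequality \eqref{eq:key} says that a point $(a,b)$ with $b<0$ lies at distance $a$ from the ray that ends at $(0,b)$.
\end{remark}

\subsection{Comparison with the Value Function Proof}
In the notation above, the proofs in \cite{ames2017,freire2026,source} work, one channel at a time, with
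\begin{equation}\label{eq:value}
\hat\alpha(s)=\sup\{-b(z)\mid z\in\sZ,\ a(z)\leq s\}.
\end{equation}
Monotonicity and $\hat\alpha(0)\leq0$ do not by themselves give a class $\cK$ majorant, as the indicator function of $(0,\infty)$ shows. A complete proof along these lines takes two more steps. It first excludes a jump to a positive value at zero, by Berge's theorem or by extracting a subsequence. It then deals with jumps elsewhere (see Section~\ref{sec:example}), by interpolation, averaging, or a lemma that does this.

Both steps arise because the feasible set in \eqref{eq:value} moves with the parameter. In \eqref{eq:mu} the feasible set is fixed, and the parameter only shifts one term of the objective. Continuity is then immediate, so the second step disappears. Since we construct the inverse, the first step reduces to the fact that a positive continuous function on a compact set has a positive minimum.

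\section{Extensions}\label{sec:ext}
The results of this section are not needed for Theorem~\ref{thm:main}.

\subsection{Existence of Class $\cK$ and Linear Functions}
For a fixed feedback, $\mu$ gives an exact test, even without compactness or continuity.

\begin{proposition}\label{prop:test}
Let $\sZ$ be a nonempty set, let $a:\sZ\to[0,\infty)$ and $b:\sZ\to\R$, and define $\mu$ by \eqref{eq:mu} with an infimum in place of the minimum. Call $\alpha\in\cK$ \emph{valid} if $b+\alpha(a)\geq0$ on $\sZ$.
\begin{enumerate}
\item A valid $\alpha$ exists if and only if $\mu$ is unbounded and positive on $(0,\infty)$. This is the case if $\sZ$ is a compact space, $a$ and $b$ are continuous, and \eqref{eq:sign} holds.
\item A valid linear $\alpha$ exists if and only if $c=\inf_{r>0}\mu(r)/r$ is positive. In that case $\alpha(s)=s/c$ is valid.
\end{enumerate}
\end{proposition}

\begin{proof}
From \eqref{eq:mu} onward, the proof of Theorem~\ref{thm:main} uses compactness, continuity of $a$ and $b$, and \eqref{eq:sign} only to show that $\mu$ is unbounded and positive on $(0,\infty)$. This gives sufficiency in statement~1, together with its last sentence. If $c>0$ and $b(z)<0$, then $-c\,b(z)\leq\mu(-b(z))\leq a(z)$, which gives sufficiency in statement~2.

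Conversely, let $\alpha$ be valid. For $t=\max\{a(z),b(z)+r\}$,
\begin{equation*}
r\leq t-b(z)\leq t+\alpha\big(a(z)\big)\leq t+\alpha(t).
\end{equation*}
Taking the infimum over $z$ and using continuity of $\alpha$, we get
\begin{equation*}
r\leq\mu(r)+\alpha\big(\mu(r)\big).
\end{equation*}
Hence $\mu$ is unbounded and positive on $(0,\infty)$. If $\alpha(s)=ks$, the same inequality gives $c\geq1/(1+k)$.
\end{proof}

\subsection{Converse Theorem and Families of Constraints}
The contingent cone $\sT_{\sC}(\bm{x})$ consists of the limits of vectors $\bm{y}_j$ such that $\bm{x}+t_j\bm{y}_j\in\sC$ for some sequence $t_j\downarrow0$.

\begin{corollary}\label{cor:family}
Let Assumption~\ref{ass:plant} hold, let $\sC\subset\R^n$ be compact, and let $\sI$ be a compact metric space. For $\tau\in\sI$, let $h_\tau$ be a real function that is differentiable near $\sC$ and nonnegative on $\sC$, with $h_\tau(\bm{x})$ and $Dh_\tau(\bm{x})$ jointly continuous on $\sI\times\sC$. Suppose a continuous feedback $\kappa:\sC\to\sU$ satisfies $F(\bm{x},\kappa(\bm{x}),\bm{d})\in\sT_{\sC}(\bm{x})$ for all $(\bm{x},\bm{d})\in\sC\times\sW$. Then a single $\alpha\in\cK$ satisfies
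\begin{equation*}
Dh_\tau(\bm{x})F\big(\bm{x},\kappa(\bm{x}),\bm{d}\big)+\alpha\big(h_\tau(\bm{x})\big)\geq0
\end{equation*}
for all $(\bm{x},\bm{d},\tau)\in\sC\times\sW\times\sI$.
\end{corollary}

\begin{proof}
We may assume that $\sZ=\sC\times\sW\times\sI$ is nonempty. Put $a=h_\tau(\bm{x})$ and $b=Dh_\tau(\bm{x})\bm{y}$, where $\bm{y}=F(\bm{x},\kappa(\bm{x}),\bm{d})$. Choose $t_j\downarrow0$ and $\bm{y}_j\to\bm{y}$ with $\bm{x}+t_j\bm{y}_j\in\sC$. If $a=0$, then $b=\lim_j h_\tau(\bm{x}+t_j\bm{y}_j)/t_j\geq0$. Thus \eqref{eq:sign} holds and Proposition~\ref{prop:test} applies.
\end{proof}

With $\sI=\{1,\ldots,q\}$ and $\sC=\{h\geq0\}$, this gives statement~2 of \cite[Theorem~3]{source}. With $\sI=[0,1]\times\{1,\ldots,q\}$, it gives the version of that statement for families described in \cite[Remark~1]{source}.

\section{Example}\label{sec:example}
Take $\dot x=u+d$ with $\sU=\sW=[-1,1]$, $\sX=\sV=[-2,2]$, $\tilde{\sD}=\R^2$, and $\pi(x,v)=-e$, where $e=x-v$. Let
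\begin{equation*}
\Delta(x,v)=(1-e,\ 1+e,\ 1-v,\ 1+v).
\end{equation*}
Then $\tilde{\sC}=\{|e|\leq1,\ |v|\leq1\}$ is a compact subset of $\tilde{\sX}$. In the first two channels the worst disturbance gives $b=-a$, with $a$ ranging over $[0,2]$. In the last two, $b=0$. So $\Delta$ is an RDSM, and
\begin{equation*}
\mu(r)=\min_{0\leq a\leq2}\max\{a,\,r-a\}=\max\{r/2,\ r-2\}.
\end{equation*}
Inverting \eqref{eq:beta} gives $\alpha(s)=s+\sqrt{s^2+2s}$ for $0\leq s\leq8/5$. Proposition~\ref{prop:test} gives the linear choice $2s$, while the smallest valid slope for the input $(\pi,0)$ is $1$. Thus the function built in Theorem~\ref{thm:main} need not be minimal, nor Lipschitz at zero. Definition~\ref{def:rcbf} asks for neither.

Definition~\ref{def:rdsm} imposes no constraint qualification, and two variants of the example show what a proof must therefore allow. First, appending the channel $v^2$ gives an RDSM with the same $\tilde{\sC}$, and this channel vanishes at interior points. The proof in \cite{source} places all zeros on $\partial\tilde{\sC}$; the interior case of \eqref{eq:sign} fills this small gap. Second, appending instead the channel $-(1-e^2)^2$ gives an RDSM with $\tilde{\sC}=\{|e|=1,\ |v|\leq1\}$. Here the value function \eqref{eq:value} jumps from $0$ to $2$ at $s=2$, whereas $\mu(r)=\min\{r,\max\{2,r-2\}\}$ is $1$-Lipschitz.

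\section{Conclusion}\label{sec:conclusion}
For continuous dynamics, a continuous prestabilizing controller, and a compact disturbance set, the inverse of \eqref{eq:beta} is a class $\cK_\infty$ function that makes a given RDSM an RCBF for the augmented system. One minimum over a fixed compact set accounts for all states, references, disturbances, and channels. It replaces both the maximum theorem and the majorization lemma of the earlier proof.

\begin{thebibliography}{99}

\bibitem{source}
V.~Freire, S.~Jafarpour, and M.~M. Nicotra, ``Robust dynamic safety margins are robust control barrier functions,'' arXiv:2610.37900, 2026.

\bibitem{nicotra2018}
M.~M. Nicotra and E.~Garone, ``The explicit reference governor: A general framework for the closed-form control of constrained nonlinear systems,'' \emph{IEEE Control Syst. Mag.}, vol.~38, no.~4, pp.~89--107, 2018.

\bibitem{jankovic2018}
M.~Jankovic, ``Robust control barrier functions for constrained stabilization of nonlinear systems,'' \emph{Automatica}, vol.~96, pp.~359--367, 2018.

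\bibitem{ames2017}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017, arXiv:1609.06408.

\bibitem{freire2026}
V.~Freire and M.~M. Nicotra, ``Using dynamic safety margins as control barrier functions,'' \emph{IEEE Trans. Autom. Control}, vol.~71, no.~9, pp.~5908--5919, 2026, arXiv:2404.01445.

\bibitem{berge1963}
C.~Berge, \emph{Topological Spaces}. Oliver \& Boyd, 1963.

\bibitem{albertini1999}
F.~Albertini and E.~D. Sontag, ``Continuous control-Lyapunov functions for asymptotically controllable time-varying systems,'' \emph{Int. J. Control}, vol.~72, no.~18, pp.~1630--1641, 1999.

\bibitem{konda2021}
R.~Konda, A.~D. Ames, and S.~Coogan, ``Characterizing safety: Minimal control barrier functions from scalar comparison systems,'' \emph{IEEE Control Syst. Lett.}, vol.~5, no.~2, pp.~523--528, 2021, arXiv:1908.09323.

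\bibitem{mestres2024}
P.~Mestres and J.~Cort\'es, ``Converse theorems for certificates of safety and stability,'' arXiv:2406.14823, 2024.

\bibitem{mcshane1934}
E.~J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, no.~12, pp.~837--842, 1934.

\bibitem{kellett2014}
C.~M. Kellett, ``A compendium of comparison function results,'' \emph{Math. Control Signals Syst.}, vol.~26, no.~3, pp.~339--374, 2014.

\bibitem{rawlings2015}
J.~B. Rawlings and M.~J. Risbeck, ``On the equivalence between statements with $\varepsilon$-$\delta$ and $K$-functions,'' Texas--Wisconsin--California Control Consortium, Tech. Rep. 2015-01, version of May 2017.

\end{thebibliography}
\end{document}
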